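# THE QUERY COST OF A LATE JOIN: A √log THRESHOLD FOR BOUNDED HETEROGENEITY AND BOUNDED GRADIENTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A client joins $n-1$ incumbents who know their own objective completely and hold a global minimizer of it. We ask how many first-order queries to the newcomer are needed to find an $\epsilon$-stationary point of the new average objective. Let the objectives be $L$-smooth, let the newcomer's excess loss on the inherited model be at most $\Delta$, and let its gradients differ from the incumbents' by at most $\zeta$. Put $T=L\Delta/(n\epsilon)^2$ and $\rho=\zeta/(n\epsilon)$. Standard arguments give $\Omega(\min\{T,\rho^2\})$ and $O(T)$. We prove that the dimension-free complexity is $\Theta(T)$ if and only if $\rho=\Omega(\sqrt{\log T})$. For $T$ and $\rho$ above an absolute constant, every randomized algorithm needs $\Omega(T^{1-C/\rho^2})$ queries in high dimension, and gradient noise of variance $\sigma^2$ multiplies this by $1+\sigma^2/(n\epsilon)^2$. Conversely, a deterministic extrapolation rule uses $O(Te^{-c\sqrt{\log T}/\rho})$ exact queries, given unrestricted computation on the incumbents' objective. Both bounds also hold for a single smooth function with bounded gradients, where the rule is efficient. They therefore determine when the rate of gradient descent is optimal on that class.

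## 1 INTRODUCTION

When a client enters a federated run that is already under way, the network must solve a new problem starting from an old solution. Anonymous (2027) analyzes this event for decentralized SGD without convexity. That work bounds the inherited optimality gap through the *misfit*, the newcomer's excess loss on the model it receives, and prescribes a step size driven by the misfit instead of by data dissimilarity. Its conclusions concern one upper bound for one algorithm. They leave open what every algorithm must pay, and whether a better one could profit from a newcomer that resembles the incumbents.

Known lower bounds do not answer this. Under bounded heterogeneity, an arrival perturbs the objective by a function with a small Lipschitz constant. The standard hard function (Carmon et al., 2020) is a chain whose Lipschitz constant grows as the square root of its length. If the Lipschitz constant is limited to $\rho$ times the target accuracy, the chain must be cut after about $\rho^2$ links, however large the $T$ steps needed by gradient descent may be. The same gap arises outside federated learning, for any smooth objective assumed to have bounded gradients.

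We show that the relevant scale for $\rho$ is $\sqrt{\log T}$, exponentially below the scale $\sqrt T$ that the chain suggests. Our contributions are the following.

1. We construct a hard chain whose Lipschitz constant does not grow with its length (Section 3). For $T,\rho\ge C$ and in high dimension, it forces $\Omega(T^{1-C/\rho^2})$ queries from every randomized algorithm. At $\rho=\sqrt{\log T}$ this raises the standard lower bound from $\log T$ to the optimal $T$. The bound extends to stochastic gradients.
2. We give a rule that uses $o(T)$ exact queries whenever $\rho=o(\sqrt{\log T})$ (Section 4). It needs no higher-order smoothness, but it minimizes the incumbents' objective over balls. The two results locate the threshold up to a constant factor.
3. We apply both to Goldstein stationarity of nonsmooth Lipschitz functions (Section 4.2). At a fixed, sufficiently small accuracy, the randomized dimension-free complexity grows polynomially in the inverse radius $1/\delta$, and yet is $o(1/\delta)$.

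Below the threshold our two bounds do not match (Appendix C).

## 2 PROBLEM FORMULATION

### 2.1 A JOIN AFTER AN UNLIMITED HEAD START

Let $f:\mathbb R^d\to\mathbb R$ be the average objective of the incumbents and $f_k$ the objective of the newcomer. After the join, the objective is

$$F=\tfrac{n-1}{n}f+\tfrac1n f_k=f+g,\qquad g=\tfrac1n(f_k-f).$$

We make three assumptions.

- **(A1)** $f$ and $f_k$ are $L$-smooth, meaning that their gradients are $L$-Lipschitz.
- **(A2)** A given point $x_0$ minimizes $f$ globally, and $f_k(x_0)-\inf f_k\le\Delta$.
- **(A3)** $\|\nabla f_k(x)-\nabla f(x)\|\le\zeta$ for all $x$.

Thus $g$ is $(2L/n)$-smooth and $(\zeta/n)$-Lipschitz, and $F(x_0)-\inf F\le\Delta/n$. We allow $n=1$ with $f\equiv0$. This is the classical problem for one $L$-smooth, $\zeta$-Lipschitz function with initial gap at most $\Delta$.

### 2.2 THE COMPLEXITY CRITERION

An algorithm knows $f$, $x_0$ and all parameters. An *exact query* at $x$ returns $f_k(x)$ and $\nabla f_k(x)$. A *noisy query* replaces the gradient by a fresh unbiased estimate of variance at most $\sigma^2$. The goal is to output a point with $\|\nabla F\|\le\epsilon$.

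Computation and communication are free. A lower bound in this model therefore bounds the number of post-join rounds of every protocol in which the newcomer makes one query per round, on any graph and for any join time.

Let $\mathcal N$ be the least number of exact queries with which, in each dimension, some randomized algorithm succeeds with probability at least $1/2$ on every instance. We express it through

$$T=\frac{L\Delta}{(n\epsilon)^2},\qquad \rho=\frac{\zeta}{n\epsilon}.$$

If $\rho\le1$, then $x_0$ is already a solution. The letters $c,C$ denote positive absolute constants that may change between occurrences, and $u_+=\max\{u,0\}$ is taken entrywise.

## 3 COMPLEXITY ANALYSIS

### 3.1 THE THRESHOLD

**Theorem 1** (Lower bound). *Let $T,\rho\ge C$. There is a dimension $d$ such that every randomized algorithm making at most*

$$c\,T^{1-C/\rho^2}$$

*exact queries fails with probability at least $3/4$ on some instance satisfying (A1)–(A3) with $f\equiv0$. For noisy queries, with the noise chosen as part of the instance, the same holds with the budget multiplied by $1+\sigma^2/(n\epsilon)^2$.*

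**Theorem 2** (Upper bound). *Let $T\ge2$ and $\rho\ge1$. Under (A1)–(A3), in every dimension, a deterministic algorithm finds an $\epsilon$-stationary point of $F$ with at most*

$$C\,T\exp\big(-c\sqrt{\log T}/\rho\big)$$

*exact queries. If $f\equiv0$, it uses $O(1)$ vector operations per query, amortized.*

**Corollary 3** (The threshold). *Along any sequence of parameters with $T\to\infty$,*

$$\mathcal N=\Theta(T)\iff\rho=\Omega\big(\sqrt{\log T}\big).$$

*Proof.* If $\rho\ge a\sqrt{\log T}$ with $a>0$ fixed, the theorems eventually give $ce^{-C/a^2}T\le\mathcal N\le CT$. If $\mathcal N\ge aT$, then $\rho>1$ and Theorem 2 gives $c\sqrt{\log T}/\rho\le\log(C/a)$. □

Fix $L,\Delta,\zeta>0$ and $n$, and let $\epsilon\to0$. The cost of the join is eventually $\Theta(L\Delta/(n\epsilon)^2)$, with constants free of $\zeta$. In this limit the misfit sets the worst-case cost and similarity does not reduce it. For $n=1$ and $\rho=\Omega(\sqrt{\log T})$, the noisy bound matches the rate of SGD (Ghadimi & Lan, 2013).

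### 3.2 A ZERO-CHAIN WITH A SMALL LIPSCHITZ CONSTANT

Theorem 1 rests on the next construction. Given a partition of the coordinates into layers $1,2,\dots$, let $S_\lambda(r)$ be the set of points whose coordinates in layers $\lambda,\lambda+1,\dots$ all have absolute value less than $r$.

**Proposition 4** (Lipschitz zero-chain). *Let $m\ge1$ be an integer and let $H_0\ge2$. There are a function $Q:\mathbb R^D\to\mathbb R$, a partition into layers, a finite $B$, and an integer $\Lambda\ge m\lfloor H_0^{1-1/m}/640\rfloor$ with the following properties. The function $Q$ is $C$-smooth and $C\sqrt m$-Lipschitz, and $Q(0)-\inf Q\le m(H_0+96)$. For $1\le\lambda\le\Lambda$ and $z\in S_\lambda(1/4)$:*

1. *$\|\nabla Q(z)\|\ge c$;*
2. *$\nabla Q(z)$ vanishes on the layers above $\lambda$, and its part in layer $\lambda$ has norm at most $C$;*
3. *$\langle\nabla Q(z),z\rangle\ge-B$.*

An ordinary chain adds up one reward per link. Undoing $t$ links then changes the value by order $t$ over a distance of order $\sqrt t$, which is the source of its large Lipschitz constant.

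We instead record progress in a few long-lived coordinates, scheduled like the digits of a binary counter. The reward is a single Lipschitz function that reads this record. A small penalty pulls the iterate toward the next entry of the record. The combined function is monotone in every coordinate, so the two gradients cannot cancel.

## 4 THE EXTRAPOLATION RULE

### 4.1 SKIPPING STRAIGHT STRETCHES

A *unit step* from $x$ is a routine that either halts the whole algorithm with a solution, or returns $x'$ with $\|x'-x\|\le1$ and $F(x')\le F(x)-1$. After rescaling, one exact query implements it (Appendix B.2). Suppose that in these units $g$ is $\kappa$-Lipschitz with $\kappa\ge1$, and that $F(x_0)-\inf F<2^J$ for an integer $J\ge1$. Set

$$j_0=\lceil\log_2(200J)\rceil,\qquad b_j=2+2j/J.$$

**Algorithm 1.** Descend$(j,x)$, which lowers $F$ by at least $2^j$ unless it halts.

1. If $j\le j_0$, take $2^j$ unit steps from $x$ and return the last point.
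2. Set $h=2^{j-1}$, $x_1=\text{Descend}(j-1,x)$, $v_1=(x_1-x)/h$ and $s_1=b_{j-1}-\|v_1\|^2$.
3. Let $\eta=2^{-i}$ be the largest power of two not exceeding $(s_1+1/J)/100$.
4. Let $y$ minimize $f$ on the closed ball of radius $\eta h/(2\kappa)$ about $x+2hv_1$. If $f\equiv0$, take the center.
5. Evaluate $F(x)$ and $F(y)$. If $F(y)\le F(x)-(2-\eta)h$, return Descend$(j-1-i,y)$. Otherwise return Descend$(j-1,x_1)$.

**Proposition 5** (Cost of the rule). *Under these conditions, with $f$ continuous, Descend$(J,x_0)$ halts after at most $C2^J\exp(-c\sqrt J/\kappa)$ unit steps and evaluations of $F$.*

A successful test in line 5 replaces the second half of the work by a much shorter call. A failed test shows that the second half must turn away from the predicted line, because $g$ is Lipschitz. Each turn reduces the squared average velocity of the path, which is bounded and nonnegative. The proof balances these two effects in one invariant.

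### 4.2 A CONSEQUENCE WITHOUT SMOOTHNESS

A point is *$(\delta,\epsilon)$-Goldstein stationary* if some convex combination of Clarke subgradients within distance $\delta$ of it has norm at most $\epsilon$.

**Corollary 6** (Dependence on the radius). *Consider $G$-Lipschitz functions with initial gap at most $\Delta$, accessed through values and gradients. Put $T=\Delta/(\delta\epsilon)$ and $\rho=G/\epsilon$, and assume $T,\rho\ge C$. The randomized dimension-free complexity of finding a $(\delta,\epsilon)$-Goldstein stationary point lies between*

$$c\,T^{1-C/\rho^2}\qquad\text{and}\qquad C\rho^2\,T\log T\,\exp\big(-c\sqrt{\log T}/\rho\big).$$

For fixed $G,\Delta,\epsilon$, the upper bound is $o(1/\delta)$. The rate $\delta^{-1}\epsilon^{-3}$ is therefore not optimal uniformly in $\delta$.

## 5 RELATED WORK

**Arrivals and heterogeneity.** The join problem, the misfit and the bound $\Delta/n$ on the inherited gap come from Anonymous (2027). Ruan et al. (2021) and Hendrickx & Rabbat (2020) study changing membership under strong convexity. These works analyze particular algorithms, whereas Theorem 1 covers all of them.

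**Lower bounds for smooth problems.** Carmon et al. (2020) prove the lower bound $\Omega(T)$ without a restriction on the Lipschitz constant, and Arjevani et al. (2023) prove its stochastic counterpart. Their chain satisfies our restriction only up to length $O(\rho^2)$. We use short copies of that chain as blocks. Random embedding with a radial retraction, and Bernoulli thinning of the next partial derivatives, also follow those papers. The new ingredient is the way the blocks are put in series.

**Goldstein stationarity.** Zhang et al. (2020), Davis et al. (2022) and Cutkosky et al. (2023) give upper bounds of order $\rho^2T$, the first two up to logarithms. Kornowski & Shamir (2022) prove a randomized lower bound $\Omega(\epsilon^{-2}+\log(1/\delta))$ and ask for one polynomial in $1/\delta$. Kornowski (2026) proves the matching $\Omega(\rho^2T)$ for zero-respecting algorithms, under conditions that include $T\le c\rho^2$. His bound is the larger one in that range, which excludes $\delta\to0$ at fixed $\epsilon$. Corollary 6 addresses this limit. His construction also takes the Euclidean norm of positive block residuals and uses monotonicity. Its reward is a sum over blocks, and its Lipschitz bound grows with their number.

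**Ideas from other areas.** Trees of depth $T$ embed in Hilbert space with optimal distortion of order $\sqrt{\log T}$ in the complete binary case (Bourgain, 1986). That fact suggested the threshold, and our use of the parallelogram law resembles the uniform convexity argument of Matoušek (1999). Lifetimes governed by powers of two appear in Fenwick (1994) and Hazan & Seshadhri (2009).

## 6 CONCLUSION

With an unlimited head start, restoring stationarity after a join takes order $L\Delta/(n\epsilon)^2$ queries in the dimension-free worst case exactly when the newcomer's dissimilarity is at least of order $n\epsilon\sqrt{\log T}$. Below that level, extrapolation gives an unbounded saving. The same threshold decides whether a bound on the gradients lets any first-order method improve on the rate of gradient descent.

# Appendix: Supplementary Material

## A PROOFS: THE LOWER BOUND

### A.1 A curve that keeps using new coordinates

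**Lemma 7.** *Let $m\ge1$ be an integer and let $H_0\ge2$. There are integers $0=t_1<\dots<t_K<H\le H_0$ with $K\ge\frac14H_0^{1-1/m}$, and nondecreasing $1$-Lipschitz functions $\Gamma_j:\mathbb R\to[0,H]$ vanishing on $(-\infty,t_j]$, such that:*

*(a) the curve $\Gamma=(\Gamma_1,\dots,\Gamma_K)$ is $\sqrt m$-Lipschitz;*

*(b) if $t_i+16\le t\le H$, then $\max_{j\ge i}\Gamma_j(t)\ge(t-t_i)/32$.*

*Proof. Step 1, the schedule.* Put $M=2^m$ and $D_r=(2M)^r$. A $0$-period is an interval of length $1$. For $r\ge1$, an $r$-period consists of $M$ consecutive *stages*, numbered $1,\dots,M$. Each stage is an *$r$-gap* of length $D_{r-1}$ followed by an $(r-1)$-period. Hence an $r$-period has length $D_r$.

Choose $R\ge1$ with $2D_{R-1}\le H_0<2D_R$. Let $[0,H]$ consist of the first $\min\{M,\lfloor H_0/(2D_{R-1})\rfloor\}$ stages of an $R$-period. Then $H_0/2\le H\le H_0$.

Give every gap its own coordinate, and let $t_1<\dots<t_K$ be the left endpoints of the gaps. The $1$-gaps have unit length and occupy a fraction $2^{-R}$ of $[0,H]$. Since $2^{R-1}=D_{R-1}^{1/(m+1)}\le H_0^{1/m}$, we get $K\ge H2^{-R}\ge\frac14H_0^{1-1/m}$.

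*Step 2, the motion.* Let $\mathrm{low}(u)$ be the largest power of two dividing $u$. The coordinate of stage $u$ in an $r$-period starts at zero. It rises at unit speed during the $r$-gaps of stages $u,\dots,u+\mathrm{low}(u)-1$ of that period, as far as they exist, and is otherwise constant.

Gaps have disjoint interiors. During the gap of stage $u'$, the rising coordinates correspond to the positive integers obtained by clearing some number of trailing binary digits of $u'$. Their number is the number of ones in $u'$, which is at most $m$. This proves (a).

*Step 3, property (b).* Put $\ell=t-t_i$ and $I=(t_i,t_i+\ell/2)$. Choose $r$ with $16D_{r-1}\le\ell<16D_r$, so that $1\le r\le R$.

Suppose a gap of order greater than $r$ meets $I$. Since $t_i$ is interior to no gap, this gap starts in $[t_i,t_i+\ell/2)$. Its coordinate has index $j\ge i$ and satisfies $\Gamma_j(t)\ge\min\{\ell/2,D_r\}\ge\ell/16$.

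Otherwise $I$ lies in one $r$-period, because distinct $r$-periods are separated by gaps of higher order. The closure of $I$ then contains $e$ consecutive complete stages, where

$$e\ge\frac{\ell}{4D_{r-1}}-2\ge\frac{\ell}{8D_{r-1}}\ge2 .$$

Take a power of two $w$ with $e/4<w\le e/2$. One of the first $w$ of these stages has a number divisible by $w$. Its coordinate rises through at least $w$ gaps among the $e$ stages. Hence $\Gamma_j(t)\ge wD_{r-1}\ge\ell/32$ for some $j\ge i$. □

### A.2 Reading the progress

**Lemma 8.** *There is a $32$-Lipschitz, $32\pi$-smooth function $P:\mathbb R^K\to[0,H]$, nondecreasing in every coordinate, such that:*

*(a) $\partial_jP(y)=0$ if $y_j\le1$ or $y_j\ge H+1$;*

*(b) if $y_j\le1$ for all $j\ge i$, then $P(y)\le t_i+64$;*

*(c) if $P(y)+96\le H$, then $\Gamma_j(P(y)+96)\ge(y_j)_++2$ for some $j$.*

*Proof.* Define

$$P_0(y)=\max_{0\le t\le H}\Big[t-32\max_j\big(\Gamma_j(t)-\max\{y_j,2\}\big)_+\Big].\tag{1}$$

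This function is coordinatewise nondecreasing and takes values in $[0,H]$. It is $32$-Lipschitz in the maximum norm, hence also in the Euclidean norm. Let $Z$ have independent coordinates with density $\cos^2(\pi u/2)$ on $[-1,1]$, and set $P(y)=\mathbb EP_0(y+Z)$. Then $P$ has the same three properties, and $|P-P_0|\le32$.

Let $\mu$ be the density of $Z$. The coordinates of $\nabla\log\mu(Z)$ are independent, with mean zero and variance $\pi^2$. Since $\nabla P(y)=\int\nabla P_0(w)\mu(w-y)\,dw$,

$$\|\nabla P(y)-\nabla P(y')\|\le32\|\mu(\cdot-y)-\mu(\cdot-y')\|_{L^1}\le32\,\mathbb E|\langle y-y',\nabla\log\mu(Z)\rangle|\le32\pi\|y-y'\|.$$

Part (a) holds because $P_0$ is constant in $y_j$ on each of $(-\infty,2]$ and $[H,\infty)$.

For (b), we have $y_j+Z_j\le2$ for all $j\ge i$. If $t\ge t_i+16$, Lemma 7(b) bounds the bracket in (1), evaluated at $y+Z$, by $t_i+64$. For smaller $t$ the bracket is at most $t_i+16$.

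For (c), insert $t=P(y)+96$ in (1). Since $P_0(y)\le P(y)+32$, the inner maximum is at least $2$. □

### A.3 Proof of Proposition 4

*Step 1, the blocks.* Fix smooth nondecreasing functions $\Psi,\Phi:\mathbb R\to[0,1]$. Let $\Psi=0$ on $(-\infty,\frac12]$ and $\Psi=1$ on $[1,\infty)$. Let $\Phi=0$ on $(-\infty,-2]$, $\Phi=1$ on $[2,\infty)$, and $\Phi'>0$ on $[-1,1]$. For $u\in\mathbb R^m$, with $u_0=1$, define

$$\chi(u)=\sum_{l=1}^m\big[\Psi(u_{l-1})\Phi(u_l)-\Psi(-u_{l-1})\Phi(-u_l)\big]+\int_0^{u_m}\Psi(|s|)\,ds .$$

The sum is a version of the chain of Carmon et al. (2020), and it lies in $[-m,m]$. Direct inspection gives three facts.

- **(B1)** $0\le\partial_l\chi\le C$ for all $l$. The Hessian is tridiagonal with bounded entries, so $\chi$ is $C$-smooth.
- **(B2)** $\chi(u)\le m+(u_m)_+$. If $u_m\ge-\frac12$, then $\chi(u)\ge-m+(u_m-1)_+$.
- **(B3)** On the set where $|u_l|,\dots,|u_m|\le\frac12$, the function $\chi$ depends only on $u_1,\dots,u_l$.

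Moreover, $\|\nabla\chi\|\ge c$ everywhere. If $l$ is the first index with $|u_l|<1$, then $|u_{l-1}|\ge1$ and $\partial_l\chi\ge\min_{[-1,1]}\Phi'$. If there is no such index, then $\partial_m\chi\ge1$.

*Step 2, putting the blocks in series.* Fix a smooth nondecreasing $\beta$ equal to $-1$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Define a target curve $a:\mathbb R\to\mathbb R^K$ by

$$a_j(t)=m\,\beta(t-t_j)+\sqrt m\int_0^1\Gamma_j(t-s)\,ds .$$

The intervals $(t_j,t_j+1)$ are disjoint. Together with Lemma 7(a), this shows that $a'$ is $Cm$-Lipschitz and that $\alpha\|a'\|\le m$, where $\alpha=1/(1+\|\beta'\|_\infty)$. Also $a'\ge0$ entrywise.

Write $z=(z_1,\dots,z_K)$ with $z_j\in\mathbb R^m$, so $D=Km$. Set

$$p(z)=P\Big(\frac{z_{1,m}}{\sqrt m},\dots,\frac{z_{K,m}}{\sqrt m}\Big),\qquad e_j(z)=a_j(p(z)+96)-\chi(z_j),$$

$$Q_0(z)=-m\,p(z)+\alpha\,\|e(z)_+\|.\tag{2}$$

*Step 3, global bounds.* We have $Q_0=\max_q\varphi_q$, where $\varphi_q=-mp+\alpha\langle q,e\rangle$ and $q$ ranges over nonnegative vectors with $\|q\|\le1$. Differentiation gives

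$$-\nabla\varphi_q=\big(m-\alpha\langle q,a'(p+96)\rangle\big)\nabla p+\alpha\big(q_j\nabla\chi(z_j)\big)_{j\le K}.\tag{3}$$

The coefficient of $\nabla p$ lies in $[0,m]$, so both terms on the right are entrywise nonnegative.

The function $p$ is $(32/\sqrt m)$-Lipschitz and $(32\pi/m)$-smooth. By (3) and (B1), each $\varphi_q$ is $C\sqrt m$-Lipschitz, and its gradient has Lipschitz constant at most

$$m\cdot\frac{32\pi}{m}+Cm\cdot\frac{32^2}{m}+C\le C_1$$

for an absolute constant $C_1$. Hence $Q_0$ is $C\sqrt m$-Lipschitz, and $Q_0+\frac{C_1}2\|\cdot\|^2$ is convex.

Clearly $Q_0\ge-mH$. Since $a_j(0)=-m\le\chi(0)$,

$$\alpha\|e(0)_+\|\le\alpha\|a(p(0)+96)-a(0)\|\le m(p(0)+96).$$

Thus $Q_0(0)-\inf Q_0\le m(H+96)$.

*Step 4, the layers.* Put $z_{j,l}$ in layer $m\lfloor(j-1)/160\rfloor+l$, and let $\Lambda=m\lfloor K/160\rfloor$. Lemma 7 gives the stated bound on $\Lambda$.

Fix $\lambda\le\Lambda$. Layer $\lambda$ consists of the coordinates $z_{j,l}$ with $i\le j\le i+159$, for some $l$ and some $i\le K-159$. We work on the open set $S_\lambda(1/2)$.

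There, $|z_{j,m}|<\frac12$ for all $j\ge i$. By Lemma 8(a,b), $p$ does not depend on these blocks, and

$$t:=p(z)+96\le t_i+160\le t_{i+159}+1\le H.$$

For $j\ge i+160$ we have $t\le t_j$, so $a_j(t)=-m$ and $e_j\le0$ by (B2). Applying (B3) to blocks $i,\dots,i+159$, we conclude that $Q_0$ does not depend on the layers above $\lambda$.

Lemma 8(c) supplies $j$ with $\Gamma_j(t)\ge(z_{j,m})_+/\sqrt m+2$. Since $\Gamma_j$ is $1$-Lipschitz, $t-t_j\ge2$ and

$$a_j(t)\ge m+(z_{j,m})_++\sqrt m>\chi(z_j).$$

Therefore $e_+\ne0$. So $Q_0$ is continuously differentiable on $S_\lambda(1/2)$, with gradient given by (3) at the unit vector $q=e_+/\|e_+\|$. Both terms of (3) are nonnegative, so

$$\|\nabla Q_0\|\ge\alpha\inf\|\nabla\chi\|\ge c.$$

In layer $\lambda$ only the second term of (3) contributes. Each of those $160$ partial derivatives is thus bounded in absolute value by an absolute constant $C_2$.

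Finally, the partial derivative in $z_{j,l}$ vanishes when $z_{j,l}\ge B_0:=2m+\sqrt m(H+1)+2$. For $l<m$ this follows from the choice of $\Psi$ and $\Phi$. For $l=m$ it follows from Lemma 8(a) and from $e_j<0$, which holds by (B2) because $a_j\le m+\sqrt mH$. All partial derivatives are nonpositive, so

$$\langle\nabla Q_0(z),z\rangle\ge-B_0\|\nabla Q_0(z)\|_1\ge-B,\qquad B:=CB_0\sqrt{mD}.$$

*Step 5, smoothing.* Let $\theta=\min\{1/(2C_1),1/(4C_2)\}$ and define the Moreau envelope

$$Q(z)=\min_w\Big[Q_0(w)+\frac{\|w-z\|^2}{2\theta}\Big].$$

We use its standard properties for weakly convex functions (Rockafellar & Wets, 1998). The bracket is strongly convex in $w$, its minimizer $w(z)$ is $2$-Lipschitz in $z$, and $\nabla Q(z)=(z-w(z))/\theta$ is a subgradient of $Q_0$ at $w(z)$. Thus $Q$ is $C$-smooth and $C\sqrt m$-Lipschitz. Also $Q\le Q_0$ and $\inf Q=\inf Q_0$, which gives the gap bound.

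Let $z\in S_\lambda(1/4)$, and let $w$ minimize the bracket over the closure of $S_\lambda(1/2)$. By Step 4, $w$ agrees with $z$ above layer $\lambda$. In layer $\lambda$, each coordinate of $w$ is within $\theta C_2\le\frac14$ of that of $z$, since otherwise moving it toward $z$ would lower the bracket.

So $w$ lies in the open set $S_\lambda(1/2)$, and convexity gives $w=w(z)$. Hence $\nabla Q(z)=\nabla Q_0(w)$, which proves properties 1 and 2. Property 3 follows from

$$\langle\nabla Q(z),z\rangle=\langle\nabla Q_0(w),w\rangle+\theta\|\nabla Q_0(w)\|^2\ge-B.\qquad\square$$

### A.4 Proof of Theorem 1

*Step 1, random embedding.* Take $Q$ from Proposition 4, with $\Lambda\ge1$. Let $A=C\sqrt m$ be its Lipschitz bound, and let $c_1\le A$ be the constant in property 1. Let $U\in\mathbb R^{d\times D}$ have independent $N(0,1/d)$ entries. Let $E$ be the event that all singular values of $U$ lie in $[\frac12,2]$. Then $\Pr(E)\to1$ as $d\to\infty$.

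Fix a smooth function $r$ with $0\le r'\le1$, with $r(s)=s$ for $s\le2$, and constant for $s\ge3$. For a radius $R\ge A$, put $\Pi(x)=R\,r(\|x\|/R)\,x/\|x\|$ and $\Pi(0)=0$. This map is $1$-Lipschitz, has norm at most $3R$, and is the identity for $\|x\|\le2R$. Its Jacobian is $(C/R)$-Lipschitz.

Let $\psi(0)=0$ and $\psi'(s)=3A\min\{1,(s/R-1)_+\}$, and define

$$V(x)=Q(U^\top\Pi(x))+\psi(\|x\|).$$

On $E$, the function $V$ is $C$-smooth and $5A$-Lipschitz, and $V(0)-\inf V\le m(H_0+96)$.

Still on $E$, if $\|x\|\ge2R$, then $\|\nabla V(x)\|\ge3A-2A\ge c_1$. If $\|x\|<2R$ and $z=U^\top x\in S_\Lambda(1/4)$, then $\nabla V(x)=U\nabla Q(z)+\psi'(\|x\|)x/\|x\|$. Expanding the square and using properties 1 and 3 gives

$$\|\nabla V(x)\|^2\ge c_1^2/4-6AB/R .$$

Choose $R$ large, independently of $d$, and put $c_0=\min\{1,c_1/3\}$. On $E$ we obtain

$$U^\top\Pi(x)\in S_\Lambda(1/4)\ \Longrightarrow\ \|\nabla V(x)\|>c_0.\tag{4}$$

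*Step 2, the oracle.* Fix $\omega\in(0,1]$. At a query $x$, draw a fresh Bernoulli$(\omega)$ variable $\xi$ and put $z=U^\top\Pi(x)$. Let $\lambda\le\Lambda$ be least with $z\in S_\lambda(1/4)$. In the chain rule for $\nabla V(x)$, multiply the layer-$\lambda$ part of $\nabla Q(z)$ by $\xi/\omega$. If no such $\lambda$ exists, change nothing. Return the result together with $V(x)$.

The estimate is unbiased. On $E$, its variance is at most $C(1-\omega)/\omega$ by property 2. The choice $\omega=1$ gives exact queries.

*Step 3, the information available.* Consider an algorithm with $N\le\Lambda/(8\omega)$ queries, and treat its output as query $N+1$. Let $\nu_t=\xi_1+\dots+\xi_t$. Markov's inequality gives $\Pr(\nu_N\ge\Lambda)\le\frac18$.

Run the algorithm against a simulator. On query $x_t$, the simulator learns $z_t=U^\top\Pi(x_t)$, the coin $\xi_t$, and the columns of $U$ in layers up to $\nu_t$. Call the query *good* if $\nu_{t-1}<\Lambda$ and $z_t\in S_{\nu_{t-1}+1}(1/4)$. By property 2, the simulator can compute the true answer to a good query, and it returns that answer. It answers any other query with zero. The simulated and true runs coincide if all simulated queries are good.

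Fix a column $u$ of $U$. Condition on the algorithm's seed, the coins and all other columns. The queries issued before $u$ is disclosed depend on $u$ only through the earlier numbers $\langle u,\Pi(x_t)\rangle$. Gram–Schmidt applied to these vectors $\Pi(x_t)$ produces at most $N+1$ orthonormal vectors, each determined by the inner products of $u$ with its predecessors. By rotation invariance, each new inner product is conditionally $N(0,1/d)$. Hence, over these queries,

$$\mathbb E\max_t\langle u,\Pi(x_t)\rangle^2\le9R^2(N+1)/d .$$

The probability that any undisclosed column has an inner product of absolute value at least $\frac14$ with some $\Pi(x_t)$ is therefore at most $144R^2D(N+1)/d$.

For large $d$, with probability at least $\frac34$, the event $E$ holds and all $N+1$ queries are good. The output then has $\|\nabla V\|>c_0$ by (4). Averaging over $U$ yields a fixed $U\in E$ for which this happens with probability at least $\frac34$.

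*Step 4, scaling.* Choose an absolute constant $C_0\ge1$ such that $V$ is $C_0$-smooth and $C_0\sqrt m$-Lipschitz, and the variance is at most $C_0^2(1-\omega)/\omega$. With $\bar\epsilon=n\epsilon$, set $f\equiv0$, $x_0=0$ and

$$f_k(x)=\frac{C_0\bar\epsilon^2}{c_0^2L}\,V\Big(\frac{c_0L}{C_0\bar\epsilon}\,x\Big).$$

Then $f_k$ is $L$-smooth, and $\|\nabla V\|>c_0$ corresponds to $\|\nabla F\|>\epsilon$. Choose

$$m=\Big\lfloor\min\Big\{\Big(\frac{c_0\rho}{C_0}\Big)^2,\log_2T\Big\}\Big\rfloor,\qquad H_0=\frac{c_0^2T}{2C_0m},\qquad\frac1\omega=1+\Big(\frac{c_0\sigma}{C_0\bar\epsilon}\Big)^2 .$$

For $T,\rho\ge C$ we have $m\ge2$ and $640^2\le H_0\le T$. These choices give (A2), (A3) and variance at most $\sigma^2$. Moreover,

$$\Lambda\ge\frac{mH_0^{1-1/m}}{1280}\ge cT^{1-1/m}\ge cT\min\{T^{-C/\rho^2},\tfrac14\}.$$

The budget $\Lambda/(8\omega)$ of Step 3 now gives both claims. □

## B PROOFS: THE EXTRAPOLATION RULE

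### B.1 Proof of Proposition 5

Put $\gamma=1/(402\kappa\sqrt J)$ and $w_j=(1+\gamma)^{(j-j_0)_+}$. Since $j_0\le11\sqrt J$, we have $(1+\gamma)^{j_0}\le2$. Count each unit step and each evaluation as one operation.

We prove the following by induction on $j\le J$. If Descend$(j,x)$ returns $x'$ after $q$ operations, and $v=(x'-x)/2^j$, then

$$F(x')\le F(x)-2^j,\qquad\|v\|^2+\frac{w_jq}{2^j}\le b_j.\tag{5}$$

Since $b_j\le4$, this implies $\|v\|\le2$. For $j\le j_0$, both summands are at most $1$ and (5) holds.

Let $j>j_0$, and let the first subcall use $q_1$ operations. Induction gives $0\le w_{j-1}q_1/h\le s_1\le4$. Therefore $1/(200J)<\eta\le1/20$. In particular $i<j_0$, so the level $j-1-i$ is nonnegative.

In both branches of line 5, induction gives a total decrease of at least $2h$. The two evaluations contribute $2w_j/2^j\le2^{1-j_0}\le1/(100J)$ to the sum in (5).

*Case 1, the test succeeds.* The last subcall has $2^{j-1-i}=\eta h$, so it moves by at most $2\eta h$. Also $y$ is within $\eta h$ of $x+2hv_1$. Hence $\|v\|\le\|v_1\|+2\eta$ and

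$$\|v\|^2\le b_{j-1}-s_1+9\eta .$$

The first subcall contributes at most $(1+\gamma)s_1/2\le\frac34s_1$ to $w_jq/2^j$. Since $w_j\le2w_{j-1-i}$, the last subcall contributes at most $2\cdot4\cdot2^{-i-1}=4\eta$. Using $\eta\le(s_1+1/J)/100$, the sum in (5) is at most

$$b_{j-1}-\frac{s_1}4+13\eta+\frac1{100J}\le b_{j-1}+\frac1J\le b_j .$$

*Case 2, the test fails.* Put $v_2=(x'-x_1)/h$, $s_2=b_{j-1}-\|v_2\|^2$, $\bar s=(s_1+s_2)/2$ and $\phi=\|v_1-v_2\|$.

The point $x'$ lies outside the ball of line 4. Otherwise $f(y)\le f(x')$ and $g(y)\le g(x')+\eta h$. That would give $F(y)\le F(x)-(2-\eta)h$, and the test would have succeeded.

Since $x'$ is at distance $h\phi$ from the center of the ball, $\phi>\eta/(2\kappa)$. Thus $s_1<200\eta<400\kappa\phi$. Also $|s_1-s_2|\le4\phi$, so $\bar s\le402\kappa\phi$.

The parallelogram law gives $\|v\|^2=b_{j-1}-\bar s-\phi^2/4$. The two subcalls contribute at most $(1+\gamma)\bar s$. The sum in (5) is therefore at most

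$$b_{j-1}+\gamma\bar s-\frac{\phi^2}4+\frac1{100J}\le b_{j-1}+\frac{\phi}{\sqrt J}-\frac{\phi^2}4+\frac1{100J}\le b_{j-1}+\frac2J=b_j .$$

This proves (5).

*The total cost.* Descend$(J,x_0)$ cannot return, because $F(x_0)-\inf F<2^J$. It therefore halts inside a unit step. At that moment the unfinished calls have strictly decreasing levels. By (5), an unfinished call of level $j>j_0$ has used at most $4\cdot2^{j-1}/w_{j-1}+2$ operations outside its unfinished subcall. The innermost call has used at most $2^{j_0}\le400J$.

Summing the geometric series gives $O(2^J/w_J+J)$ operations. Finally, $w_J\ge\frac12(1+\gamma)^J\ge\frac12e^{\gamma J/2}$ and $J=O(2^Je^{-\gamma J/2})$. Since $\gamma J/2=\sqrt J/(804\kappa)$, the claim follows. □

### B.2 Proof of Theorem 2

Put $L_g=2L/n$ and $r=\epsilon/(3L_g)$. Because $f$ is known, one query at $x$ gives $F(x)$ and $\nabla g(x)$. Let $x'$ minimize

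$$f(y)+\langle\nabla g(x),y-x\rangle+L_g\|y-x\|^2\qquad\text{over }\|y-x\|\le r.$$

If $\|x'-x\|<r$, the first-order condition gives

$$\nabla F(x')=\nabla g(x')-\nabla g(x)-2L_g(x'-x).$$

This has norm at most $3L_gr=\epsilon$, and we halt with $x'$. Otherwise, comparison with $y=x$ and the smoothness of $g$ give

$$F(x')\le F(x)-L_gr^2/2=F(x)-\epsilon r/6 .$$

This is a unit step when lengths are measured in units of $r$ and values in units of $\epsilon r/6$. In those units $g$ is $6\rho$-Lipschitz and the gap is at most $36T$. Apply Proposition 5 with $\kappa=6\rho$ and $J=\lfloor\log_2(36T)\rfloor+1$. If $f\equiv0$, the unit step is a clipped gradient step and line 4 is a linear extrapolation. □

### B.3 Proof of Corollary 6

For an $(\epsilon/\delta)$-smooth function, every $(\delta,\epsilon)$-Goldstein stationary point has gradient norm at most $2\epsilon$. The lower bound follows from Theorem 1 with $n=1$, $L=\epsilon/\delta$, $\zeta=G$ and accuracy $2\epsilon$.

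For the upper bound we use Davis et al. (2022, Corollary 2.5). Given a $G$-Lipschitz function $F$, a point $x$ and $p\in(0,\frac12)$, their routine finishes within $O((G/\epsilon)^2\log(1/p))$ queries with probability at least $1-p$. On finishing, it either certifies that $x$ is $(\delta,\epsilon)$-Goldstein stationary, or yields $x'$ with $\|x'-x\|=\delta$ and $F(x')\le F(x)-\delta\epsilon/4$.

This is a unit step with $f\equiv0$, $\kappa=4\rho$ and gap at most $4T$. Apply Proposition 5, and take $p=c/T$ in a union bound over the $O(T)$ calls. □

## C LIMITATIONS

- **The rate below the threshold is not determined.** For $C\le\rho\ll\sqrt{\log T}$, we show only that $\log(T/\mathcal N)$ lies between orders $\sqrt{\log T}/\rho$ and $(\log T)/\rho^2$. Theorem 1 does not cover $1<\rho<C$.
- **Theorem 2 counts exact queries to the newcomer.** For a general nonconvex $f$, its subproblems may be computationally intractable. We prove no speedup for noisy queries and no communication bound.
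- **Theorem 1 is a worst-case, high-dimensional statement.** Its incumbents are flat in the directions that matter to the newcomer. We make no claim for incumbents with a fixed amount of strong convexity.
- **The constants are not optimized.** The results identify an asymptotic threshold and do not establish a practical speedup.
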